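# Merging Localizes Conflict: The Implicit Objective of Independent Task Trajectories in Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task methods such as LOGIC train one copy of a network per task and periodically average the copies. We determine what this procedure optimizes in two-layer diagonal linear networks, with gradient flow and fixed merge weights. Suppose that each task can be fitted exactly, no predictor fits them all, and the pooled design has full column rank. Suppose also that the training windows grow faster than logarithmically, or are bounded below on generic designs. Then, from every positive initialization, the copies approach the exact fits that minimize the **sum over coordinates of the across-task standard deviation**.

This yields a statistical separation. Take $K$ noiseless Gaussian regression tasks in dimension $d$ that differ on $s$ unknown coordinates. Merging recovers every task from $O(d/K+s\log(ed/s)+\log K)$ samples per task. If the shared coefficients are bounded away from zero and the others are bounded, every continuous-time gradient aggregation method started at a uniform scale keeps a constant relative error with up to $d/3$ samples per task. This holds even with signed, adaptive weights and subsequent fine-tuning.

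## 1 Introduction

Multi-task learning has to decide what to do when tasks ask for different parameters. Most optimizers make this decision at every step, by combining the task gradients into one direction (Sener & Koltun, 2018; Yu et al., 2020; Liu et al., 2021; Navon et al., 2022). LOGIC (Anonymous, 2026) postpones it. Each task trains its own copy for a window of time, after which the copies are merged and restarted. The windows lengthen as training proceeds. The reported results improve on gradient aggregation and on single-task learning, and an ablation retains most of the gain with uniform merge weights.

The accompanying theory shows that one window produces a second-order displacement that no single trajectory with nonnegative weights reproduces. It leaves three questions open. Does the procedure converge? What objective does it serve? Is the extra displacement useful? An expansion in the window length cannot settle them, and the reported runs leave the range in which that expansion is valid.

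We answer all three in diagonal linear networks, a standard nonconvex model of feature selection. Each coordinate has a scale that controls how easily it moves. Every combination of task gradient flows conserves this scale. Averaging increases it exactly where the copies disagree. Under persistent conflict, these increases eventually outweigh the initialization.

All results below concern gradient flow and fixed merge weights.

- **An objective for merging.** For individually fittable, jointly conflicting tasks, under the rank and window conditions of Section 3, the copies approach the solution set of an explicit convex program (Theorem 1). The program does not depend on the initialization, the schedule or the loss scales. For copies trained to convergence we also bound the number of rounds (Theorem 2).
- **Positive transfer under conflict.** With Gaussian inputs, noiseless labels and sparse task differences, merging recovers every task exactly. The sample size is optimal up to logarithmic terms, and the merged predictor attains the smallest possible average test error (Theorem 3).
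- **A separation from gradient aggregation.** On such problems with dense shared coefficients, no single trajectory started at a uniform scale recovers the tasks, even after fine-tuning. For squared losses and $K\le d/4$, we also give a lower bound on the excess test error of every Pareto-stationary model (Theorem 4).

## 2 Related Work

**Local Updates and Merging.** With fixed weights, the iteration we study is also that of FedAvg (McMahan et al., 2017) and batched Reptile (Nichol et al., 2018). On quadratic losses its limit minimizes a surrogate that depends on the window (Pathak & Wainwright, 2020; Charles & Konečný, 2021). For short windows, Lim et al. (2025) derive a modified loss that rewards gradient dispersion. In an unconstrained feature model, Ma & Obuchi (2026) show that averaging drives the Gram matrix of a shared head to a Bures–Wasserstein barycenter.

The closest positive results are those of Saunshi et al. (2020) and Collins et al. (2022). They show that local updates in suitably initialized two-layer linear networks learn a planted task subspace. Collins et al. also show that gradient descent on the average loss can fail to learn it. For a different architecture, Theorem 1 identifies an objective without any planted model or closeness condition at initialization. Our lower bound allows arbitrary time-varying task weights.

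**Implicit Bias of Diagonal Networks.** Gradient flow in these networks is a mirror flow for the hyperbolic entropy (Ghai et al., 2020; Woodworth et al., 2020). We use that description throughout. Sparsity of the *predictor* arises from small initialization, is strengthened by sampling noise (Pesme et al., 2021), and can be induced by label noise (Li et al., 2022). Here the dynamics are deterministic, the scale grows, and sparsity appears in the *differences between tasks*.

**Explicit Multi-Task Regularization.** Our limiting objective is a centered group norm. Such norms and their reweighted least-squares form are classical (Argyriou et al., 2008). Khodak et al. (2019) explicitly learn coordinatewise step sizes from task displacements, and Huang et al. (2023) design estimators for sparse heterogeneity. Our contribution is to show that plain averaging performs this kind of estimation by itself. The logarithmic potential in Proposition 3 is related to the analysis of reweighted least squares by Straszak & Vishnoi (2016). The recovery argument adapts the restricted isometry method (Candès, 2008; Eldar & Mishali, 2009).

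## 3 Merging in a Diagonal Linear Network

**Model.** The parameters are $\theta=(u,v)\in(0,\infty)^{2d}$ and the predictor is $w(\theta)=u^2-v^2$, with operations taken coordinatewise. Task $k\in\{1,\dots,K\}$ has a design $X_k\in\mathbb R^{n_k\times d}$, labels $y_k$, and loss
$$\mathcal L_k(\theta)=\tfrac14\,\ell_k\big(X_kw(\theta)-y_k\big).$$
Fixed feature maps and fixed linear heads can be absorbed into $X_k$. We call $a_i=2u_iv_i$ the *scale* of coordinate $i$.

**Task Trajectories and Synchronization.** Fix weights $c_k>0$ that sum to one. In round $j=0,1,\dots$, copy $k$ starts at $\theta^j$ and follows $\dot\theta=-\nabla\mathcal L_k(\theta)$ for time $T_j\in(0,\infty]$. It ends at $\theta_k^j$, and the copies are merged:
$$\theta^{j+1}=\sum_k c_k\theta_k^j .$$
Write $w^j=w(\theta^j)$ for the merged predictor and $W^j=(w(\theta^j_1),\dots,w(\theta^j_K))$ for the predictors of the copies.

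**Disagreement.** For a tuple $W=(w_1,\dots,w_K)$, put
$$\bar w=\sum_kc_kw_k,\qquad \sigma_i(W)=\Big(\sum_kc_k(w_{k,i}-\bar w_i)^2\Big)^{1/2},\qquad R(W)=\sum_{i=1}^d\sigma_i(W).$$
Let $\mathcal A=\{W: X_kw_k=y_k\text{ for all }k\}$ be the set of exact fits. The *minimum-disagreement program* is
$$R_*=\min_{W\in\mathcal A}R(W). \tag{1}$$
It leaves the common part $\bar w$ unpenalized and favors tuples that differ in few coordinates.

**Assumptions.**

(A1) *Each task can be fitted.* Each $X_k$ has full row rank. Each $\ell_k$ is $C^2$ and satisfies $\langle r,\nabla\ell_k(r)\rangle\ge b\|r\|^2$ for some $b>0$. Squared losses with arbitrary positive task scales qualify.

(A2) *The tasks conflict.* No single $w$ satisfies all the equations $X_kw=y_k$, and the matrix obtained by stacking the $X_k$ has full column rank.

(A3) *The windows are long enough.* Either $T_j/\log j\to\infty$, or $\inf_jT_j>0$ and the designs are generic. Generic means that $n_k\le d/3$, that any $n_k$ columns of $X_k$ are independent, and that for $k\ne l$ any $n_k+n_l$ columns of the stack of $X_k$ and $X_l$ are independent.

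The first option in (A3) includes linearly growing windows and training to convergence. The second includes constant windows of any positive length.

## 4 Main Results

### 4.1 The Implicit Objective

**Theorem 1 (merging minimizes disagreement).** *Assume (A1)–(A3). For every $\theta^0\in(0,\infty)^{2d}$, as $j\to\infty$:*

*(a) $R(W^j)\to R_*$, and the distance from $W^j$ to the solution set of (1) tends to zero.*

*(b) The merged predictor $w^{j+1}$ differs from the $c$-weighted mean of $W^j$ by $o(1)$.*

*(c) The scales satisfy $a_i^j=\sqrt{j/2}\,\big(\sigma_i(W^j)+o(1)\big)$ for every $i$.*

The predictors therefore stay bounded while the parameters diverge. By (c), the direction of divergence records where the tasks disagree.

For intuition, suppose the scales are large. A window then moves each copy to an exact fit at approximate cost $\sum_i(\text{change in }w_i)^2/(2a_i)$. The merge increases $a_i^2$ by about $\sigma_i^2/2$. Coordinates that have carried disagreement become cheaper, and so they carry more of it. The proof shows that every run reaches a regime in which the errors of this approximation are summable.

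For a finite bound, define
$$N(W)=\sum_i\max_k|w_{k,i}|,\qquad \kappa=\sup_{W\in\mathcal A}\frac{N(W)}{R(W)} .$$
Under (A2), $1\le\kappa<\infty$. Let $\theta_{\min}$ and $a_{\min}$ be the smallest entries of $\theta^0$ and $a^0$.

**Theorem 2 (finitely many rounds).** *Assume (A1), (A2) and $T_j=\infty$ for all $j$. For $0<\varepsilon\le1/2$, put*
$$\Lambda=\frac{2\kappa}{\varepsilon^2}+\frac{2\|\theta^0\|^2}{R_*}+\kappa\log_+\frac{\kappa R_*}{\theta_{\min}^2},\qquad J=\Big\lceil\Lambda^2\Big(\frac{eR_*\Lambda}{a_{\min}}\Big)^{1/\varepsilon}\Big\rceil .$$
*Then $\min_{j\le J}R(W^j)\le\frac{1+\varepsilon}{1-\varepsilon}R_*$.*

The best round can be selected from the copies alone, since $R(W^j)$ is observable.

### 4.2 Exact Recovery Under Sparse Conflict

Let $c_k=1/K$ and let $X_k\in\mathbb R^{n\times d}$ have independent standard Gaussian entries. The labels are $y_k=X_kw_k^\natural$. The fixed vectors $w_k^\natural$ are not all equal, but they agree outside an unknown set $S$ of size $s$. Their common part is arbitrary and may be dense. Write
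$$\|W\|^2=\frac1K\sum_k\|w_k\|^2,\qquad \zeta^2=\frac1K\sum_k\|w_k^\natural-\bar w^\natural\|^2 .$$
A single predictor $w$ has average squared test error $\zeta^2+\|w-\bar w^\natural\|^2$. For a sufficiently large absolute constant $C_0$ and $\delta\in(0,1)$, assume
$$C_0\Big(\frac dK+s\log\frac{ed}s+\log\frac K\delta\Big)\le n\le\frac d3 . \tag{2}$$

**Theorem 3 (recovery by merging).** *Under (2), the following holds with probability at least $1-\delta$. For all losses as in (A1), every positive initialization, and every schedule with $\inf_jT_j>0$,*
$$W^j\to W^\natural\qquad\text{and}\qquad w^j\to\bar w^\natural .$$
*Moreover, $\kappa\le N(W^\natural)/\zeta+4\sqrt{dK}$. If all $T_j=\infty$, the best round in Theorem 2 satisfies $\|W^j-W^\natural\|\le16\varepsilon\zeta$.*

For fixed $\varepsilon$, that number of rounds is polynomial in $d$, $K$, $N(W^\natural)$, $1/\zeta$, $\|\theta^0\|$ and $1/\theta_{\min}$.

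Even when $S$ is known there are $d+(K-1)s$ unknowns, so recovering all such tuples requires $n\ge s+(d-s)/K$. Thus (2) is optimal up to constants and logarithmic terms. A task trained alone needs $n\ge d$.

### 4.3 What a Single Trajectory Cannot Do

A *single-trajectory method* follows
$$\dot\theta=-\sum_k\omega_k(t)\nabla\mathcal L_k(\theta)$$
and returns a point of this curve or its limit. The weights may be any locally integrable real functions. They may depend on the data and even on $W^\natural$. Continuous-time scalarization, MGDA, PCGrad, CAGrad and Nash-MTL have this form. Each task may afterwards be *fine-tuned* from the returned point by its own gradient flow, for any time in $[0,\infty]$.

**Theorem 4 (separation).** *In the setting of Section 4.2, with losses as in (A1), the following hold with probability at least $1-\delta$.*

*(a) Suppose $|w^\natural_{k,i}|\ge1$ outside $S$ and $|w^\natural_{k,i}|\le B$ on $S$, where $B\ge1$. Start from any $\theta^0$ whose scales $a_i^0$ are all equal. Then every single-trajectory method, followed by any fine-tuning, produces predictors $W$ with*
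$$\|W-W^\natural\|\ge\frac{\zeta}{100B}.$$

*(b) Suppose the losses are positive multiples of the squared loss and $K\le d/4$. Every positive $\theta$ at which the task gradients are linearly dependent satisfies, for an absolute $c>0$,*
$$\|w(\theta)-\bar w^\natural\|^2\ge c\,\min\Big\{\frac d{nK},\frac nd\Big\}\,\min_k\|w_k^\natural-\bar w^\natural\|^2 .$$
*In particular, this holds at every positive Pareto-stationary point.*

For example, take $K=\lfloor d/4\rfloor$. On the same network, initialization and data, merging succeeds with $O(s\log d)$ samples per task, while every method in (a) still fails at $n=\lfloor d/3\rfloor$.

## 5 Discussion

In this model, the departure of merging from gradient aggregation has an exact objective and a provable benefit. Conflict keeps the copies apart, their separation changes the scales, and the scales identify the coordinates on which the tasks differ.

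The results also suggest that Pareto-stationarity of the training losses is the wrong convergence target for merging. In the setting of Theorem 4(b), if no task equals the mean, the predictor with the best average test error is not Pareto-stationary. Merging converges to that predictor.

We do not know whether deep networks admit a comparable description. A last-iterate rate for Theorem 1 also remains open.

### Reproducibility Statement

This paper contains no experiments. All proofs are in Appendix A.1.

## A Appendix

### A.1 Theoretical Analysis

**Purpose and roadmap.** We follow the product of the total scale $A$ and the cost $E$ of fitting the tasks from the merged point. Propositions 1–3 hold in every round, with no smallness assumption. Together with Proposition 4 they give $\liminf 2AE\le R_*^2$. Proposition 5 shows that $AE$ is almost monotone while it is bounded. Cauchy–Schwarz then turns this into optimality for (1). Proposition 6 supplies the facts about random designs.

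**Setup and notation.** Within a round we omit $j$, and a superscript $+$ marks values after the merge. Bars, variances and covariances refer to the weights $c_k$. Put $x=\log(u/v)$, so that
$$w=a\sinh x,\qquad u^2+v^2=a\cosh x,\qquad A:=\sum_ia_i\ \le\ M:=\|\theta\|^2 .$$
In Sections A.1.1–A.1.4, the constants $c,C$ and those in $O(\cdot)$ may depend on the problem, the initialization and the schedule, but not on the round.

For $W\in\mathcal A$ we have $\|w_k-\bar w\|\le CR(W)$, and hence $\|X_k\bar w-y_k\|\le CR(W)$. By (A2), this gives $R(W)\ge c$ and $\|\bar w\|\le C(1+R(W))$. So (1) has a minimizer, $R_*>0$ and $\kappa<\infty$. Fix a minimizer $W^*$.

For $\alpha>0$, let $\psi_\alpha$ be the convex conjugate of $\alpha\cosh$. Then $\psi_\alpha''(\xi)=(\alpha^2+\xi^2)^{-1/2}$, and its Bregman divergence is
$$D_\alpha(\xi,\xi')=(\xi-\xi')^2\int_0^1\frac{(1-t)\,dt}{\sqrt{\alpha^2+(\xi'+t(\xi-\xi'))^2}} . \tag{3}$$
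Consequently,
$$\frac{(\xi-\xi')^2}{2(\alpha+\max\{|\xi|,|\xi'|\})}\le D_\alpha(\xi,\xi')\le\frac{(\xi-\xi')^2}{2\alpha}. \tag{4}$$
As for every Bregman divergence,
$$\sum_kc_kD_\alpha(\xi_k,\xi')=\sum_kc_kD_\alpha(\xi_k,\bar\xi)+D_\alpha(\bar\xi,\xi'). \tag{5}$$
For vectors, $\psi_a$ and $D_a$ denote the sums over coordinates.

#### A.1.1 One window is an approximate projection

Let $\hat w_k$ minimize $D_a(\cdot,w)$ over the exact fits of task $k$, and call the minimum $E_k$. Put
$$E=\sum_kc_kE_k,\qquad \mu=\min_k\lambda_{\min}\big(X_k\operatorname{diag}(a)X_k^\top\big),\qquad \tau=e^{-b\mu T}.$$

**Proposition 1 (one window).** *Copy $k$ keeps the scales $a$ and moves $x$ to $x+z_k$, where $z_k=X_k^\top\nu_k$ for some $\nu_k$. With $\Pi_k=M-\|\theta_k\|^2+\langle y_k,\nu_k\rangle$, its predictor $w_k$ satisfies*
$$D_a(\hat w_k,w_k)=E_k-\Pi_k\le\tau^2E_k .$$

**Proof.** Let $r$ be the residual and $g=X_k^\top\nabla\ell_k(r)$. The flow is $\dot u=-ug/2$ and $\dot v=vg/2$, so $\dot a=0$ and $\dot x=-g$. Hence $x(t)=x+X_k^\top\nu(t)$, where $\dot\nu=-\nabla\ell_k(r)$ and $\nu(0)=0$. Define
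$$\phi(\nu)=\sum_ia_i\cosh\big(x_i+(X_k^\top\nu)_i\big)-\langle y_k,\nu\rangle .$$
This function is $\mu$-strongly convex, and $\nabla\phi=r$. Therefore
$$\dot\phi\le-b\|r\|^2\le-2b\mu(\phi-\min\phi).$$
The flow exists for all time and converges to the minimizer of $\phi$, where $r=0$.

Let $w(\nu)$ be the predictor at $\nu$. For any exact fit $w^\circ$ of task $k$,
$$D_a(w^\circ,w(\nu))=\phi(\nu)+\psi_a(w^\circ)-\langle w^\circ,x\rangle .$$
Comparing $\nu=0$ with the minimizer shows that the limiting predictor is $\hat w_k$ and that $E_k=\phi(0)-\min\phi$. Taking $w^\circ=\hat w_k$ gives $D_a(\hat w_k,w(\nu))=\phi(\nu)-\min\phi$. Finally, $\Pi_k=\phi(0)-\phi(\nu_k)$. □

Write $\Pi=\sum_kc_k\Pi_k$, so that $\Pi\ge(1-\tau^2)E\ge0$. By (5) and (4),
$$E\ge\sum_i\frac{\sigma_i(\hat W)^2}{2(a_i+\max_k|\hat w_{k,i}|)} .$$
Cauchy–Schwarz then gives
$$R(\hat W)^2\le2\big(A+N(\hat W)\big)E. \tag{6}$$

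#### A.1.2 A global inequality

Let $q$ and $q'$ be the positive and negative parts of $\bar w^*$, and put $Q=\|\bar w^*\|_1\le\kappa R_*$. With $\operatorname{kl}(q,p)=q\log(q/p)-q+p\ge0$, define
$$G=A+\sum_i\big[\operatorname{kl}(q_i,u_i^2)+\operatorname{kl}(q_i',v_i^2)\big]\ \ge A.$$
For $0<t\le1$, the inequality $\operatorname{kl}(q,tp)\ge0$ gives
$$G\ge A+(1-t)M-Q\log(1/t)\ge(2-t)A-Q\log(1/t). \tag{7}$$

**Proposition 2 (one merge).** *With $Z=(z_1,\dots,z_K)$,*
$$a_i^+\ge a_i\cosh\frac{\sigma_i(Z)}{\sqrt2},\qquad G^+-G+\Pi\le\sum_i\sigma_i(W^*)\,\sigma_i(Z).$$

**Proof.** We have $u_k=ue^{z_k/2}$ and $v_k=ve^{-z_k/2}$. Therefore
$$\frac{a_i^+}{a_i}=\sum_{k,l}c_kc_l\cosh\frac{z_{k,i}-z_{l,i}}2 .$$
The first claim follows from the convexity of $t\mapsto\cosh\sqrt t$.

All copies have the same product $u_{k,i}v_{k,i}$, so
$$a_i^+-a_i=-2\operatorname{Cov}(u_{\cdot i},v_{\cdot i})\le\operatorname{Var}u_{\cdot i}+\operatorname{Var}v_{\cdot i}. \tag{8}$$
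Summing over $i$ gives $A^+-A\le\sum_kc_k\|\theta_k\|^2-M^+$. Since $\langle y_k,\nu_k\rangle=\langle w_k^*,z_k\rangle$, the definition of $\Pi$ yields
$$(A^+-A)+(M^+-M)+\Pi\le\sum_kc_k\langle w_k^*,z_k\rangle\le\langle\bar w^*,\bar z\rangle+\sum_i\sigma_i(W^*)\sigma_i(Z).$$
By Jensen's inequality, $2\log(u_i^+/u_i)\ge\bar z_i$ and $2\log(v_i^+/v_i)\ge-\bar z_i$. Hence
$$G^+-G\le(A^+-A)+(M^+-M)-\langle\bar w^*,\bar z\rangle .$$
Combining the last two displays proves the second claim. □

**Proposition 3 (all rounds).** *Let $\lambda_0\ge2$ and $\lambda_j=(\lambda_0^2+2j)^{1/2}$. For every schedule and every $J\ge1$,*
$$\sum_{j=1}^J\frac1{\lambda_j^2}\Big[\frac{G_j}{\lambda_j}+\lambda_j\Pi_j-2R_*\Big]\le R_*\log\frac{R_*\lambda_0}{a_{\min}}+\frac{G_0}{\lambda_0}. \tag{9}$$

**Proof.** For $0\le p\le1$, the convex conjugate of $\log\cosh$ equals
$$\sum_{l\ge1}\frac{p^{2l}}{2l(2l-1)}\le\frac{p^2}2+\frac{p^4}4 .$$
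Taking $p=\sqrt2/\lambda_j$ and using Proposition 2, we obtain
$$\sigma_i(Z^j)/\lambda_j\le\log(a_i^{j+1}/a_i^j)+\lambda_j^{-2}+\lambda_j^{-4}.$$

Put $S_J=\sum_{j=1}^J\lambda_j^{-2}$. Divide the second inequality of Proposition 2 by $\lambda_j$ and sum over $0\le j\le J$. Since $\lambda_0^{-2}\le1/4$ and $\sum_{j\ge0}\lambda_j^{-4}\le1/4$,
$$\sum_{j=0}^J\frac{G_{j+1}-G_j+\Pi_j}{\lambda_j}\le R_*\Big(\log\frac{A_{J+1}}{a_{\min}}+S_J+\frac12\Big).$$
Sum by parts, using $\lambda_{j-1}^{-1}-\lambda_j^{-1}\ge\lambda_j^{-3}$ and $G\ge A$. The left side is at least
$$\frac{A_{J+1}}{\lambda_J}-\frac{G_0}{\lambda_0}+\sum_{j=1}^J\Big(\frac{G_j}{\lambda_j^3}+\frac{\Pi_j}{\lambda_j}\Big).$$
The claim now follows from the two bounds
$$R_*\log A_{J+1}-\frac{A_{J+1}}{\lambda_J}\le R_*\log(R_*\lambda_J)-R_*,\qquad \log\frac{\lambda_J}{\lambda_0}\le\sum_{j=0}^{J-1}\lambda_j^{-2}\le S_J+\frac14 .\qquad\square$$

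**Reading.** By (7), the first two terms in the bracket sum to at least about $2\sqrt{2AE}$ when $\tau$ is small. By (6), this is at least about $2R$. So (9) bounds a weighted average of the excess disagreement, and the total weight diverges.

**Proof of Theorem 2.** Here $W^j=\hat W^j$ and $\Pi_j=E_j$. Take $\lambda_0=\Lambda$. We have
$$G_0\le2\|\theta^0\|^2+Q\log_+(Q/\theta_{\min}^2)\le R_*\Lambda .$$
In a given round, abbreviate $R=R(W^j)$ and $N=N(W^j)$. Using (7) with $t=\varepsilon$,
$$\frac G\lambda+\lambda E\ge\Big(1-\frac\varepsilon2\Big)\Big[\frac{2(A+N)}\lambda+\lambda E\Big]-\frac{2N+Q\log(1/\varepsilon)}\lambda\ge(2-2\varepsilon)R .$$
For the last step, the bracket is at least $2R$ by (6), and
$$2N+Q\log(1/\varepsilon)\le2\kappa R/\varepsilon\le\varepsilon\lambda R .$$
Thus (9) gives
$$(2-2\varepsilon)\min_{j\le J}R(W^j)\le2R_*+\frac{R_*\log(eR_*\Lambda/a_{\min})}{S_J}.$$
Since $S_J\ge\frac12\log(J/\Lambda^2)$, the last term is at most $2\varepsilon R_*$. □

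#### A.1.3 The windows become effectively infinite

**Proposition 4 (summable window errors).** *Under (A1)–(A3), $\sum_jA_j\tau_j<\infty$.*

**Proof.** Take $\lambda_0=2$ in (9) and $t=1/2$ in (7). This gives
$$\sum_{j=1}^J\lambda_j^{-2}\,(M_j/\lambda_j)\le CS_J. \tag{10}$$
In particular $A_j\le M_j\le Cj^2$ for $j\ge1$. It therefore suffices to prove that $\mu_jT_j/\log j\to\infty$. The scales never decrease, so $\mu_j\ge\mu_0$. This settles the first option in (A3).

Consider the second option. By (A2), in each round some task $k$ starts with a residual $r$ of norm at least $c$. On the set $\|X_k^\top\nu\|_\infty\le1$, the Hessian of its function $\phi$ has norm at most $CM$. Since $M\ge A_0$, a step along $-r$ whose length is a small constant times $1/M$ stays in this set. That step shows $E_k\ge c\|r\|/M$.

Convexity of $\phi$ and $\inf_jT_j>0$ give $\|r\|\|\nu_k\|\ge\Pi_k\ge cE_k$. Hence $\|\nu_k\|\ge c/M$.

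Let $I$ be any set of at least $2d/3$ coordinates, and let $l\ne k$. By genericity, the map $(\nu_k,\nu_l)\mapsto(z_k-z_l)_I$ is injective. So $\max_{i\in I}\sigma_i(Z)\ge c/M$, and Proposition 2 gives
$$\sum_{i\in I}\log(a_i^+/a_i)\ge c/M^2 .$$
Applying Jensen's inequality for $t\mapsto t^{-2}$ to (10) gives $\sum_{j\le J}M_j^{-2}\ge cS_J\ge c\log J$. Thus every such $I$ contains a coordinate with $a_i^{J+1}\ge a_{\min}J^c$.

More than $d/3\ge n_k$ coordinates must therefore satisfy this bound. Any $n_k$ columns of $X_k$ are independent, so $\mu_{J+1}\ge cJ^c$. □

#### A.1.4 From averages to the last iterate

Put $\sigma_i=\sigma_i(W)$ and
$$\gamma_i=\frac{a_i^+-a_i}{a_i},\qquad h=\sum_i\frac1{a_i},\qquad V_i=\sum_kc_kD_{a_i}(w_{k,i},\bar w_i),\qquad V=\sum_iV_i .$$

**Proposition 5 (almost monotonicity).** *In every round with $AE\le R_*^2$:*

*(i) The vectors $w,w_k,\hat w_k$ have norm at most $C$. Also $\|w_k-\hat w_k\|\le C\tau$ and $V\le E+C\tau$.*

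*(ii) For every $i$,*
$$a_i^+-a_i=\frac{\sigma_i^2}{4a_i}e^{O(1/a_i)},\qquad V_i=\frac{\sigma_i^2}{2a_i}e^{O(1/a_i)},\qquad w_i^+-\bar w_i=O(\gamma_i).$$

*(iii) $A^+E^+\le(AE+CA\tau)\exp\big(C(h-h^+)\big)$.*

**Proof.** *(i)* Let $L$ be the largest absolute entry of $w$, the $w_k$ and the $\hat w_k$. By (4) and Proposition 1,
$$\|\hat w_k-w\|^2\le2(A+L)E_k\le C(1+L),\qquad\|\hat w_k-w_k\|^2\le C(1+L)\tau^2 .$$
Full column rank gives $\|w\|\le C(1+\max_k\|\hat w_k-w\|)$. Hence $L\le C\sqrt{1+L}$, and so $L\le C$.

On bounded sets, $D_a$ is Lipschitz in its first argument, uniformly over $a\ge a_{\min}$. With (5), this gives $V\le\sum_kc_kD_a(w_k,w)\le E+C\tau$.

*(ii)* Fix a coordinate and drop its index. On the curve $2uv=a$, regard $u$ and $v$ as functions of the predictor value $\xi=a\sinh x$. For $|\xi|\le L$ we have $|x|\le L/a$, and
$$\frac{du}{d\xi}=\frac{e^{x/2}}{\sqrt{8a}\,\cosh x},\qquad-\frac{dv}{d\xi}=\frac{e^{-x/2}}{\sqrt{8a}\,\cosh x}.$$
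Both equal $(8a)^{-1/2}e^{O(1/a)}$. Write the variances and the covariance as sums over pairs of tasks. Then each of $\operatorname{Var}u$, $\operatorname{Var}v$ and $-\operatorname{Cov}(u,v)$ equals $\frac{\sigma^2}{8a}e^{O(1/a)}$.

The first formula now follows from (8), and the second follows from (4). Since $a\ge a_{\min}$, we have $e^{O(1/a)}=1+O(1/a)$. The leading terms in $w^+-\bar w=\operatorname{Var}v-\operatorname{Var}u$ therefore cancel, which gives the third formula.

*(iii)* By (ii),
$$\gamma_i=O(a_i^{-2}),\qquad \gamma_i=O(V_i/a_i),\qquad a_i^+-a_i=V_i/2+O(\gamma_i). \tag{11}$$
For arguments bounded by $L$, replacing $a_i$ by $a_i^+$ multiplies the integrand of (3) by at most
$$\Big(1+\frac{2\gamma_ia_i^2}{a_i^2+L^2}\Big)^{-1/2}\le1-\gamma_i+\frac{C\gamma_i}{a_i}.$$
Also $D_{a_i^+}(\bar w_i,w_i^+)\le C\gamma_i^2/a_i\le CV_i\gamma_i/a_i$.

Put $\rho=\sum_i\gamma_i/a_i$. By (5), (11) and Cauchy–Schwarz,
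$$\sum_kc_kD_{a^+}(w_k,w^+)\le\sum_iV_i\Big(1-\frac{V_i}{2a_i}+C\rho\Big)\le V\exp\Big(-\frac V{2A}+C\rho\Big).$$
By (11) and $A\ge a_i$,
$$A^+\le A\exp\Big(\frac V{2A}+C\rho\Big).$$
The terms $V/(2A)$ cancel in the product of these two bounds. Moreover,
$$E^+\le\sum_kc_kD_{a^+}(\hat w_k,w^+)\le\sum_kc_kD_{a^+}(w_k,w^+)+C\tau .$$
The $\gamma_i$ are bounded, so $A^+\le CA$ and $\rho\le C(h-h^+)$. Together with $V\le E+C\tau$, this proves (iii). □

**Proof of Theorem 1.** Since $S_J\to\infty$, (9) gives $\liminf_j(G_j/\lambda_j+\lambda_j\Pi_j)\le2R_*$. By Proposition 4, $\tau_j\to0$. Use (7), the bound $\Pi_j\ge(1-\tau_j^2)E_j$ and the arithmetic–geometric mean inequality, and then let $t\to0$. This gives
$$\liminf_jA_jE_j\le R_*^2/2 .$$

The sequence $h_j$ decreases to a limit $h_\infty$. Fix $\eta>0$ so small that $(R_*^2/2+2\eta)e^\eta\le R_*^2$. With $C$ from Proposition 5(iii), choose $j_0$ such that
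$$A_{j_0}E_{j_0}\le R_*^2/2+\eta,\qquad C\sum_{j\ge j_0}A_j\tau_j\le\eta,\qquad C(h_{j_0}-h_\infty)\le\eta .$$
By induction, Proposition 5 applies in every round $j\ge j_0$, and
$$A_jE_j\le\Big(A_{j_0}E_{j_0}+C\sum_{l=j_0}^{j-1}A_l\tau_l\Big)e^{C(h_{j_0}-h_j)}\le(R_*^2/2+2\eta)e^\eta .$$
So the predictors are bounded. Letting $\eta\to0$ gives
$$\limsup_j2A_jE_j\le R_*^2. \tag{12}$$

*(a)* We have $R(W^j)\ge R_*-C\tau_j$. By Proposition 5(ii), eventually $A_{j+1}-A_j\ge c/A_j$, so $A_j\to\infty$. Now (6) and (12) give $R(\hat W^j)\to R_*$. The sequence $\hat W^j$ is bounded and feasible, so all its limit points solve (1). Finally, $W^j-\hat W^j\to0$.

*(b)* By Proposition 5 and (11), $|w_i^+-\bar w_i|\le CV\le C(E+\tau)$. This tends to zero.

*(c)* Let $L$ bound all predictor entries, and put $\tilde a_i=a_i+L$ and $\tilde A=A+dL$. With $R=R(W^j)$, (4) gives
$$0\le\sum_i\frac{\tilde A}{\tilde a_i}\Big(\sigma_i-\frac{R\tilde a_i}{\tilde A}\Big)^2=\tilde A\sum_i\frac{\sigma_i^2}{\tilde a_i}-R^2\le2\tilde AV-R^2 .$$
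By (12), Proposition 5(i) and $A_j\tau_j\to0$, the right side has upper limit at most zero. Hence $\sigma_i-R_*a_i/A\to0$ and $2AV\to R_*^2$.

Let $U_J$ be the sum of $V/2$ over the rounds $j_0\le j<J$. The $\gamma_i$ are bounded, so their sums over these rounds are $O(\log A_J)$. By (11), $A_J=U_J+O(\log A_J)$, and thus $A_J\sim U_J$. Consequently $U_{j+1}^2-U_j^2\to R_*^2/2$, which gives $A_j\sim R_*\sqrt{j/2}$. □

#### A.1.5 Random designs and recovery

We use the following bound (Davidson & Szarek, 2001, Theorem II.13). For a $p\times q$ standard Gaussian matrix with $p\ge q$, all singular values lie within $\sqrt q+t$ of $\sqrt p$, except with probability at most $2e^{-t^2/2}$.

For $H=(h_1,\dots,h_K)$, let $\mathcal XH$ be the concatenation of the vectors $X_kh_k/\sqrt{nK}$.

**Proposition 6 (two design properties).** *Under (2), with probability at least $1-\delta/2$:*

*(i) If the $h_k$ agree outside a set of at most $2s$ coordinates, then $\big|\|\mathcal XH\|^2-\|H\|^2\big|\le\frac14\|H\|^2$.*

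*(ii) If $k\ne l$, $z\in\operatorname{row}X_k+\operatorname{row}X_l$ and $|I|\le2s$, then $\|z\|\le20\|z_{I^c}\|$.*

**Proof.** Put
$$t^2=2\log\Big(8K^2\binom d{2s}\Big/\delta\Big),\qquad \beta=\frac{\sqrt{2s}+\sqrt{d/K}+t}{\sqrt n}.$$
For large $C_0$ we have $\beta\le1/20$. Fix $I$ of size $2s$.

*(i)* Write $h_k=g+f_k$, with $g$ supported outside $I$ and $f_k$ supported on $I$. Then $\sqrt{nK}\,\mathcal XH=Yg+Ff$. Here $Y$ stacks the columns outside $I$, and $F$ is block diagonal with blocks $(X_k)_I$. These two matrices are independent.

The singular values of $Y$ lie in $\sqrt{nK}(1\pm\beta)$, and those of $F$ lie in $\sqrt n(1\pm\beta)$. Conditionally on $F$, the projection of $Y$ onto the range of $F$ is a Gaussian matrix with $2sK$ rows. Its norm is therefore at most $\beta\sqrt{nK}$. Expand the square and use $\|H\|^2=\|g\|^2+\|f\|^2/K$. The deviation is at most $5\beta\|H\|^2$.

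*(ii)* Let $P$ be the $d\times2n$ matrix $[X_k^\top\ X_l^\top]$. We have $2n\le2d/3$ and $\sqrt{2s}+t\le0.03\sqrt d$. So $\|P\|\le2\sqrt d$, while the rows of $P$ outside $I$ have least singular value at least $0.1\sqrt d$.

For each $I$ we used the Gaussian bound at most $K+2+K^2\le2K^2$ times. A union bound completes the proof. □

**Proof of Theorem 3.** Let $W\in\mathcal A$ and $H=W-W^\natural$, so that $\mathcal XH=0$. Sort the coordinates by decreasing $\sigma_i(H)$ and split them into consecutive blocks $I_0,I_1,\dots$ of size $s$, the last possibly smaller.

For $l\ge1$, let $H_l$ be the restriction of $(h_k-\bar h)_k$ to $I_l$, and put $H_0=H-\sum_{l\ge1}H_l$. These tuples are mutually orthogonal. The ordering gives $\sum_{l\ge1}\|H_l\|\le R(H)/\sqrt s$.

Proposition 6(i) holds on the span of $H_0$ and any one $H_l$. By polarization,
$$\tfrac34\|H_0\|^2\le\|\mathcal XH_0\|^2=-\sum_{l\ge1}\langle\mathcal XH_0,\mathcal XH_l\rangle\le\tfrac14\|H_0\|\frac{R(H)}{\sqrt s}.$$
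Therefore $\sum_{i\in S}\sigma_i(H)\le\sqrt s\|H_0\|\le R(H)/3$. Each $\sigma_i$ is a seminorm, and $\sigma_i(W^\natural)=0$ outside $S$. Hence $R(W)\ge R(W^\natural)+R(H)/3$, and
$$\|W-W^\natural\|\le\frac{4R(H)}{3\sqrt s}\le\frac{4\big(R(W)-R(W^\natural)\big)}{\sqrt s}. \tag{13}$$

So $W^\natural$ is the unique solution of (1), and $\zeta\le R_*\le\sqrt s\,\zeta$. In particular, no predictor fits all the tasks. Proposition 6(i), applied to constant tuples, gives full column rank. Full row rank and genericity hold almost surely. Theorem 1 now gives both limits.

The bound on $\kappa$ follows from (13) and $N(W)\le N(W^\natural)+\sqrt{dK}\|H\|$. In the best round of Theorem 2 we have $R-R_*\le4\varepsilon R_*$, so (13) gives the last claim. □

#### A.1.6 The single-trajectory lower bounds

**Proof of Theorem 4(a).** Every task satisfies $v_i\partial_{u_i}\mathcal L_k+u_i\partial_{v_i}\mathcal L_k=0$. So every single trajectory conserves the common initial scale $\alpha$. By Proposition 1, the fine-tuned predictors have the form $w_k=\alpha\sinh(x+z_k)$, with a common $x$ and $z_k\in\operatorname{row}X_k$.

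Fix $k\ne l$, and put
$$\Delta=w_k-w_l,\qquad\Delta^\natural=w_k^\natural-w_l^\natural,\qquad\mathcal E^2=\|w_k-w_k^\natural\|^2+\|w_l-w_l^\natural\|^2 .$$
Then $\|\Delta-\Delta^\natural\|\le\sqrt2\,\mathcal E$. Let $\mathcal B$ be the set of coordinates at which either predictor errs by more than $1/2$. Thus $|\mathcal B|\le4\mathcal E^2$. If $|\mathcal B|>s$, then $\|\Delta^\natural\|\le2B\sqrt s\le4B\mathcal E$.

Otherwise, put $I=S\cup\mathcal B$ and $z=z_k-z_l$. By the mean value theorem,
$$\Delta_i=\sqrt{\alpha^2+\xi_i^2}\;z_i$$
for some $\xi_i$ between $w_{k,i}$ and $w_{l,i}$. We have $|\xi_i|\ge1/2$ outside $I$, and $|\xi_i|\le3B/2$ on $S\setminus\mathcal B$. So the multipliers on $S\setminus\mathcal B$ are at most $3B$ times those outside $I$, whatever the value of $\alpha$.

Since $\Delta^\natural$ vanishes outside $I$, Proposition 6(ii) gives
$$\|\Delta_{S\setminus\mathcal B}\|\le60B\|\Delta_{I^c}\|\le60\sqrt2\,B\mathcal E .$$
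Hence
$$\|\Delta^\natural\|\le2B\sqrt{|\mathcal B|}+\|\Delta_{S\setminus\mathcal B}\|+\sqrt2\,\mathcal E\le100B\mathcal E .$$
This last bound holds in both cases. Square it and sum over pairs, using $\zeta^2=\frac1{2K^2}\sum_{k,l}\|w_k^\natural-w_l^\natural\|^2$. □

**Proof of Theorem 4(b).** Put $f_k=w_k^\natural-\bar w^\natural$, which is supported on $S$. We may assume that every $f_k$ is nonzero. Linear dependence of the gradients at a positive $\theta$ gives a vector $\omega\ne0$ with
$$\sum_k\omega_kX_k^\top X_k(w-\bar w^\natural)=\sum_k\omega_kX_k^\top X_kf_k. \tag{14}$$

Condition on the columns in $S$. Outside $S$, the right side of (14) equals $\sum_k\omega_k\|X_kf_k\|g_k$, where the $g_k\in\mathbb R^{d-s}$ are independent standard Gaussian vectors. Take $t$ as in Proposition 6. Since $K\le d/4$, the matrix with columns $g_k$ has least singular value at least $0.4\sqrt d$, except with probability $2e^{-t^2/2}$. On the event constructed in that proposition, $\|X_kf_k\|\ge0.95\sqrt n\|f_k\|$. So the right side of (14) has norm at least
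$$c\sqrt{nd}\,\|\omega\|\min_k\|f_k\| .$$

Next apply the Gaussian bound with deviation $\sqrt{2K+t^2}\le\sqrt d$ to the stack of each subset $U$ of tasks. Except with probability $2e^{-t^2/2}$, every subset satisfies
$$\Big\|\sum_{k\in U}X_k^\top X_k\Big\|\le C(n|U|+d).$$
Integrating over the level sets of $|\omega_k|$ gives
$$\Big\|\sum_k\omega_kX_k^\top X_k\Big\|\le\Big\|\sum_k|\omega_k|X_k^\top X_k\Big\|\le C\big(n\|\omega\|_1+d\|\omega\|_\infty\big)\le C(n\sqrt K+d)\|\omega\| .$$
Substituting both bounds in (14) proves the claim. The two additional failure probabilities sum to at most $\delta/2$. □

#### A.1.7 Scope relative to the implemented algorithm

**Architecture.** The theorems concern diagonal linear networks. They do not cover deep encoders or trainable heads, and they do not establish the cause of LOGIC's benchmark results.

**Optimizers and weights.** LOGIC uses Adam, an outer optimizer and adaptive curvature weights. We analyze gradient flow and a fixed weighted average.

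**Continuous time.** Gradient descent with a small enough step approximates any finite number of finite windows. No fixed step is covered for all time, because the scales diverge. Theorem 4(a) is also a continuous-time statement, and it does not cover weight decay or preconditioning.

**Noise.** Theorems 1 and 2 allow arbitrary labels satisfying (A2). Theorems 3 and 4 assume noiseless labels.

#### A.1.8 Summary

*Proved.* Under (A1)–(A3), periodic merging solves the minimum-disagreement program in the limit, from every positive initialization. In the Gaussian model with sparse conflict it recovers all tasks exactly. Under the conditions of Theorem 4(a), no single trajectory does so, even with fine-tuning.

*Not proved.* We give no last-iterate rate. The finite-round bound requires copies trained to convergence, and it is polynomial only at fixed accuracy.
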